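\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Norm}{\mathbf{norm}}
\newcommand{\Normo}{\mathbf{norm}^{\circ}}
\newcommand{\Stat}{\mathbf{stat}}
\newcommand{\Score}{\mathbf{score}}
\newcommand{\Flip}{\mathbf{flip}}
\newcommand{\Ret}{\mathbf{return}}
\newcommand{\Let}{\mathbf{let}\;}
\newcommand{\In}{\;\mathbf{in}\;}
\newcommand{\If}{\mathbf{if}\;}
\newcommand{\Then}{\;\mathbf{then}\;}
\newcommand{\Else}{\;\mathbf{else}\;}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
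\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{tv}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\SharpP}{\#\mathsf{P}}
\newcommand{\CP}[1]{\mathsf{C}_{#1}\mathsf{P}}
\newcommand{\Approx}{\textnormal{\textsc{Approx}}}
\newcommand{\Precise}{\textnormal{\textsc{Precise}}}
\newcommand{\Exact}{\textnormal{\textsc{Exact}}}

\title{Precision and Nesting in Finite-State Probabilistic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the complexity of inference grows with nesting in the first-order language of \citet{SR19}. We restrict the language to finite types and Boolean circuits, with floating-point probabilities and scores whose exponents are written in binary.
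For programs without $\Stat$ in which $\Norm$ is nested to a fixed depth $d$, the answer depends on the precision requested.
Inference to constant error is complete for promise-$\BPP^{\Sigma_d}$, and inference to exponentially small error is complete for $\PP^{\Sigma_d}$. A $\SharpP$ oracle therefore achieves exponentially small error at every fixed depth.
Exact inference, in contrast, captures the counting hierarchy: deciding whether an output probability exceeds $1/2$ lies in that hierarchy and is hard for its level $d+1$.
Hardness holds even for programs that rejection sampling executes exactly in expected polynomial time.
We then turn to unbounded depth. We show that $N$ steps of any Markov kernel on $n$-bit states can be expressed, to error $2^{-m}$, by loop-free code of size $\poly(n,\log N,m)$ around a single occurrence of the kernel.
The same method approximately eliminates ergodic finite-state $\Stat$ terms in polynomial time, with no bound on their mixing times. It also shows that inference is $\PSPACE$-complete even when the Metropolis--Hastings chain of every $\Norm$ term is uniformly ergodic at an arbitrarily small fixed rate.
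\end{abstract}

\section{Introduction}
\label{sec:intro}

A probabilistic program is \emph{nested} when it draws from a posterior distribution in the course of its own execution. Such programs describe agents who reason about other agents \citep{SG14}, and statistical models in which one component is shielded from the data of another \citep{Rai18}.

\citet{SR19} give a small language in which to study nesting. Its $\Norm$ construct draws from a posterior, and its $\Stat$ construct draws from the stationary distribution of a Markov kernel. They compile $\Norm$ to $\Stat$, approximate $\Stat$ by finite unrolling, and bound the total error when every chain is uniformly ergodic. The unrolled program grows exponentially with the depth of nesting. Their analysis concerns one compiler, and it raises the question of what nesting must cost under \emph{any} implementation.

One feature of their language makes this question delicate. In the earlier language of \citet{SWY16}, normalization returns the normalizing constant as a number. A program can compare that number with a threshold, so each level of nesting evaluates a majority quantifier. The $\Norm$ of Sharma and Roy returns only a sample. Its semantics still alternates exponentially long sums with divisions, but the program never sees the resulting numbers and can never subtract them. It is not evident whether these divisions accumulate computational power in the way that majority quantifiers do.

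We show that they do for exact inference, whereas for approximate inference they contribute only existential and universal quantifiers, even at exponentially small error.

\subsection{Contributions}

We work in a finite-state fragment of the language, defined in Section~\ref{sec:language}. Table~\ref{tab:results} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Error allowed & Fixed depth $d$, no $\Stat$ & Unbounded depth\\
\midrule
constant & promise-$\BPP^{\Sigma_d}$-complete & $\PSPACE$-complete\\
$2^{-m}$, with $m$ in unary & $\PP^{\Sigma_d}$-complete, so in $\Ptime^{\SharpP}$ & $\PSPACE$-complete\\
none & $\CP{d+1}$-hard, and in $\CH$ & $\PSPACE$-complete\\
\bottomrule
\end{tabular}
\caption{Comparing the output probability of a finite-state program with $1/2$. The $\CP{d+1}$-hardness uses probabilities $2^{-e}$ with $e$ in binary.}
\label{tab:results}
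\end{table}

In Section~\ref{sec:approx}, we show that programs of depth $d$ generate the same distributions as polynomial-time samplers with a $\Sigma_d$ oracle, up to exponentially small error. An exact solver for programs without nesting is thus enough to approximate programs of any fixed depth to high precision.

In Section~\ref{sec:exact}, we prove our main result, that exact inference climbs the counting hierarchy. The difficulty comes from Section~\ref{sec:approx}, which suggests that a program cannot amplify a narrow majority into a visible probability. We instead compute with signals that are doubly exponentially small. The key step uses one extra level of $\Norm$ to raise an unknown bias to an exponentially large power, up to a known scale and a small error.

In Section~\ref{sec:elim}, we prove an approximate converse to the eliminability theorem of Sharma and Roy: on finite state spaces, nested $\Norm$ terms express exponentially long iteration in polynomial size. We also show that no such encoding has bounded depth.

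\section{Related Work}
\label{sec:related}

\citet{SR19} show that $\Norm$ and $\Score$ are eliminable in favor of $\Stat$, in the sense of \citet{Fel91}, and ask whether their assumption of uniform ergodicity can be relaxed. \citet{Rai18} and \citet{RCY18} analyze nested Monte Carlo estimators, whose rates deteriorate with depth. These results concern particular algorithms. \citet{AFR19} show that conditioning can be noncomputable on continuous spaces. In our setting everything is computable, and we ask about the resources required.

\citet{Rot96} and \citet{DL93} establish the $\SharpP$-hardness of exact inference and the $\mathsf{NP}$-hardness of approximate inference without nesting. \citet{HHT97} study the class defined by one conditioning step. \citet{HVM20} prove $\PSPACE$-hardness for a discrete language with function definitions. Our language has no function definitions, so Section~\ref{sec:elim} must obtain all reuse of code from $\Norm$. \citet{KTK22} treat problems with an inner normalization as second-level model counting. We know of no earlier classification of sample-valued nested inference by depth and precision.

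\citet{JVV86} and \citet{BGP00} sample witnesses using an $\mathsf{NP}$ oracle. Section~\ref{sec:approx} is a fairly direct application of their theorem and of the theorem of \citet{Tod91}. The one additional point is that errors must be tracked multiplicatively. Our upper bound for exact inference follows the method of \citet{ABKM09} and \citet{Bur09}.

\citet{BRS95} and \citet{Aar05} obtain the power of $\PP$ from ratios of \emph{signed} sums, whose denominators can nearly cancel. The denominators of a probabilistic program have no such cancellation, so Section~\ref{sec:exact} needs another construction. It combines two classical devices: a small parameter that isolates one coefficient of a series, as in \citet{Bin80}, and the pairing of terms that locates the zeros of Jacobi's theta function. Section~\ref{sec:elim} uses the randomly shifted rounding of \citet{SZ99}.

\section{Complexity-theoretic preliminaries}
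\label{sec:prelim}

We write $\Sigma_d$ for level $d$ of the polynomial hierarchy $\PH$, with $\Sigma_0=\Ptime$. The \emph{counting hierarchy} $\CH$ \citep{Wag86} is the union of the classes $\CP{0}=\Ptime$ and $\CP{d+1}=\PP^{\CP{d}}$. Hardness refers to polynomial-time many-one reductions. A promise problem belongs to a class of languages if some language in the class agrees with it on all promised inputs. Distances between distributions are in total variation, $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$. We write $[\,\cdot\,]$ for an indicator.

We use the following known results. A \emph{majority quantifier} turns a $\{0,1\}$-valued predicate $\chi'(x,y)$, with $y\in\{0,1\}^n$ and $n\ge1$, into $\chi(x)=[\sum_y\chi'(x,y)>2^{n-1}]$.

\begin{fact}[\citealp{Tor91}]\label{fact:toran}
On inputs of each length, a language in $\CP{d}$ is defined by $d$ majority quantifiers applied to a circuit that can be constructed in polynomial time.
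\end{fact}

\begin{fact}[\citealp{Tod91}]\label{fact:toda}
$\PP^{\PH}\subseteq\Ptime^{\PP}=\Ptime^{\SharpP}$.
\end{fact}

\begin{fact}[\citealp{JVV86,BGP00}]\label{fact:jvv}
Given $k$ and a circuit $C$ with a nonempty set $S$ of satisfying assignments, a randomized algorithm with an $\mathsf{NP}$ oracle samples within $2^{-k}$ of the uniform distribution on $S$, in time $\poly(|C|,k)$. This holds relative to any oracle.
\end{fact}

Call a family of integers $a(x)$, indexed by strings, \emph{$\CH$-definable} if $a(x)$ has at most $2^{\poly(|x|)}$ bits, and its sign and its $i$th bit, with $i$ in binary, can be decided in $\CH$.

\begin{fact}[\citealp{HAB02,Bur09}]\label{fact:hab}
If $a(x,y)$ is $\CH$-definable, then so are $\sum_y a(x,y)$ and $\prod_y a(x,y)$, where $y$ ranges over the strings of a given polynomial length.
\end{fact}

\begin{fact}[\citealp{Bor77,Ber84}]\label{fact:space}
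Iterated sums, iterated products and determinants of integers are computable in space polylogarithmic in the input length.
\end{fact}

When such computations are composed, intermediate bits can be recomputed on demand. Polynomially many stages on data of exponential length therefore need only polynomial space.

\begin{fact}[\citealp{SM73}]\label{fact:qbf}
Fix a deterministic oracle machine that runs in polynomial space, counting its query tape. For each input length one can construct in polynomial time a prenex quantified Boolean formula, whose matrix is a circuit with one oracle gate, that expresses acceptance relative to every oracle.
\end{fact}

This is the usual proof that quantified Boolean formulas are $\PSPACE$-hard. The one-step relation of the machine occurs once in that formula, and one step makes at most one query.

\section{Language Syntax and Semantics}
\label{sec:language}

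\subsection{The finite-state fragment}

\paragraph{Types.} Every type is a set $\{0,1\}^n$ of bit strings. A \emph{float} is a pair of integers $a\ge0$ and $e$, both in binary, that represents $a2^e$. This reflects the common practice of storing weights on a logarithmic scale.

\paragraph{Terms.} A deterministic term $a$ is a Boolean circuit applied to the variables in scope. Purely probabilistic terms $t$ and probabilistic terms $v$ are given by
\begin{align*}
t &::= \Flip(a)\mid\Ret(a)\mid\Let x=t_0\In t_1\mid\If a\Then t_0\Else t_1\mid\Norm(v)\mid\Stat(t_0,\lambda x.t_1),\\
v &::= t\mid\Score(a)\mid\Let x=v_0\In v_1\mid\If a\Then v_0\Else v_1 .
\end{align*}
The arguments of $\Flip$ and $\Score$ are floats. We abbreviate $\Let x=v_0\In v_1$ to $x\leftarrow v_0;\,v_1$, and omit $x$ when it is unused. A \emph{program} is a closed, purely probabilistic term. The \emph{size} $|v|$ is the length of the text of $v$, with the widths of types in unary. The \emph{depth} of a $\Stat$-free term is the largest number of $\Norm$ constructs on a branch of its syntax tree. A program of depth one may already apply $\Norm$ in a randomly drawn context.

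\paragraph{Semantics.} In a context $\gamma$, a term $v$ denotes a finite measure $\den{v}_\gamma$. The term $\Flip(a)$ is Bernoulli with parameter $\min(a,1)$, the term $\Ret(a)$ is a point mass, and $\Score(a)$ puts mass $a$ on the empty string. Conditionals select a branch, and
\[
\den{\Let x=v_0\In v_1}_\gamma(y)=\sum_x\den{v_0}_\gamma(x)\,\den{v_1}_{\gamma,x}(y).
\]
Let $Z$ be the total mass of $\den v_\gamma$, called the \emph{normalizing constant}. The term $\Norm(v)$ returns a tagged sample from $\den v_\gamma/Z$ if $Z>0$, and an error value otherwise. When $Z$ is always positive we write $\Normo(v)$ for the same term with the tag removed. Our upper bounds allow the error value, and our hardness constructions never produce it.

We consider only \emph{ergodic} $\Stat$ terms: in every context, the kernel $\lambda x.t_1$ has a unique invariant distribution and converges to it from every state. The term returns a tagged sample from that distribution. No rate of convergence is assumed. The kernel $K$ is \emph{uniformly ergodic with constants $C,\rho$} if $\tv{K^N(x,\cdot)-\pi}\le C\rho^N$ for all $x$ and $N$, where $\pi$ is its invariant distribution.

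\subsection{Inference problems}

Let $P$ be a $\Stat$-free program of depth at most $d$ that returns one bit, and let $p=\den P(1)$. Each of the following problems asks whether $p>1/2$.
\begin{itemize}
\item $\Approx_d$ comes with the promise that $|p-1/2|\ge1/6$.
\item $\Precise_d$ also receives $m$ in unary, with the promise that $|p-1/2|\ge2^{-m}$.
\item $\Exact_d$ has no promise.
\end{itemize}
The subscript $\infty$ means that the depth is unrestricted.

\section{Approximate inference at fixed depth}
\label{sec:approx}

The main result of this section identifies the distributions that programs of a given depth generate.

\begin{theorem}[Nesting and the polynomial hierarchy]\label{thm:approx}
Fix $d\ge0$.
\begin{enumerate}
\item Given $m$ and a $\Stat$-free program $P$ of depth at most $d$, a randomized algorithm with a $\Sigma_d$ oracle samples within $2^{-m}$ of $\den P$ in time $\poly(|P|,m)$.
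\item Fix a randomized polynomial-time algorithm with a $\Sigma_d$ oracle, whose output length is determined by its input length. Given $m$ and an input $x$, one can construct in time $\poly(|x|,m)$ a $\Stat$-free program of depth at most $d$ that is within $2^{-m}$ of its output distribution.
\end{enumerate}
\end{theorem}

An outer $\Norm$ can condition on an event of doubly exponentially small probability. Additive approximations to inner terms are then useless, so we maintain multiplicative ones.

\begin{definition}
A \emph{weighted circuit of level $d$} is a circuit, with gates for a fixed $\Sigma_d$-complete language, that maps a context $\gamma$ and a seed $u\in\{0,1\}^\ell$ to an output $Y$ and a float $W$. It \emph{represents $v$ with error $\varepsilon$} if, for a uniform seed and all $\gamma,y$,
\[
e^{-\varepsilon}\den v_\gamma(y)\le\mathbb E\bigl(W\,[Y=y]\bigr)\le e^{\varepsilon}\den v_\gamma(y).
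\]
\end{definition}

\begin{lemma}\label{lem:onenorm}
Given $k$ in unary, a weighted circuit of level $d$, and a context, let $Z=\mathbb EW$. With a $\Sigma_{d+1}$ oracle one can decide in polynomial time whether $Z=0$. If $Z>0$, one can also do the following in randomized polynomial time:
\begin{enumerate}
\item draw a seed within $2^{-k}$ of the distribution proportional to $W$;
\item produce a random float $R$ with $|\log(Z\,\mathbb ER)|\le2^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
One query decides whether some seed has $W>0$. If so, binary search finds the integer $e$ with $2^{e-1}<\max_uW(u)\le2^e$. Put $h=k+\ell+5$ and
\[
S=\{(u,i): i\in\mathbb Z,\ 1\le i\le2^{h-e}W(u)\},\qquad
\Lambda=\sum_u2^{h-e}W(u)=2^{h-e+\ell}Z.
\]
A circuit with $\Sigma_d$ gates decides membership in $S$, and $|S|\le2^{h+\ell}$. Since $\Lambda>2^{h-1}$ and rounding loses less than $1$ per seed,
\[
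(1-2^{-k-4})\Lambda\le|S|\le\Lambda .
\]
By Fact~\ref{fact:jvv} we can sample within $\delta=2^{-k-h-\ell-5}$ of the uniform distribution on $S$. The first coordinate of a sample proves part 1.

For part 2, draw two independent samples. Set $R=2^{h-e+\ell}$ if they coincide and $R=0$ otherwise. The probability that they coincide differs from $1/|S|$ by at most $2\delta\le2^{-k-4}/|S|$. Hence $Z\,\mathbb ER=(\Lambda/|S|)(1+\xi)$ with $|\xi|\le2^{-k-4}$, which gives the bound.
\end{proof}

\begin{lemma}\label{lem:represent}
Fix $d$. From $k$ and a $\Stat$-free term $v$ of depth at most $d$, one can construct in time $\poly(|v|,k)$ a weighted circuit of level $d$ that represents $v$ with error $2^{d-k}|v|$.
\end{lemma}

\begin{proof}
We use induction on $v$. The terms $\Ret(a)$ and $\Score(a)$ are represented exactly. For $\Flip(a)$ with $a\le1$, output a seed bit, with weight $2a$ if it is $1$ and $2(1-a)$ if it is $0$. If $a<2^{-k-1}$, replace $1-a$ by $1$, with error at most $2^{-k}$. Otherwise $1-a$ is a float of polynomial length.

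For a conditional, select the appropriate circuit. For $\mathbf{let}$, compose the two circuits with independent seeds and multiply their weights. The errors add.

For $\Norm(v')$, take a circuit of level $d-1$ that represents $v'$ with error $\varepsilon$. Its mean weight vanishes exactly when $\den{v'}_\gamma$ does. In that case output the error value with weight $1$. Otherwise run the circuit and multiply its weight by an independent $R$ from Lemma~\ref{lem:onenorm}, whose random bits become part of the seed. The result has level $d$ and error at most $2\varepsilon+2^{-k}$.

These recurrences give the stated error. Seed lengths and mantissa lengths add under $\mathbf{let}$, and circuit sizes add up to the cost of one multiplication. Only $\Norm$ applies a polynomial to the size, and it does so at most $d$ times along any branch.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
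\emph{Part 1.} Execute $P$ directly, simulating each $\Flip$ to error $2^{-k}$. No $\Score$ occurs outside a $\Norm$. On reaching an outermost $\Norm(v)$, represent $v$ at level $d-1$ by Lemma~\ref{lem:represent}, and use Lemma~\ref{lem:onenorm} to detect the error case or to draw a seed. A representation error of $\varepsilon$ changes the normalized distribution by at most $2\varepsilon$. There are at most $|P|$ steps, so $k=m+O(d+\log|P|)$ suffices.

\emph{Part 2.} Suppose that a term $t(x,y)$, with $y\in\{0,1\}^n$, computes a predicate $\varphi(x,y)$ with error probability at most $\delta\le1/2$. Consider
\[
\Normo\bigl(y\leftarrow\text{uniform};\ b\leftarrow t(x,y);\ \Score(\If b\Then1\Else2^{-g});\ \Ret(b)\bigr).
\]
If no $y$ satisfies $\varphi$, this returns $1$ with probability at most $2^g\delta$. Otherwise it returns $0$ with probability at most $2^{n+1-g}$. With $g=k+n+1$ and $\delta=2^{-k-g}$, it computes $\exists y\,\varphi$ with error at most $2^{-k}$.

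Applying this construction and negation $d$ times gives a term of depth $d$ and polynomial size that answers oracle queries with error $2^{-k}$. Write the algorithm as a circuit fed by fair flips, and replace each oracle gate by a copy of this term. A union bound over the gates completes the proof.
\end{proof}

\begin{corollary}\label{cor:approx}
Fix $d\ge0$. Then $\Approx_d$ is complete for promise-$\BPP^{\Sigma_d}$, and $\Precise_d$ is complete for $\PP^{\Sigma_d}$. The probability of any given output of a $\Stat$-free program $P$ of depth at most $d$ can be computed to additive error $2^{-m}$ in time $\poly(|P|,m)$ with a $\SharpP$ oracle.
\end{corollary}

\begin{proof}
Part 1 of Theorem~\ref{thm:approx} gives membership. Part 2 gives hardness, since the error of a $\BPP$ machine can be reduced by repetition, and a $\PP$ machine can be assumed to accept with probability at distance at least $2^{-\poly}$ from $1/2$. The probability of a given output of the sampler is a dyadic rational of polynomial length. Binary search finds it with a $\PP^{\Sigma_d}$ oracle, and Fact~\ref{fact:toda} applies.
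\end{proof}

\section{Exact inference at fixed depth}
\label{sec:exact}

Call a $\Stat$-free term \emph{mild} if, in every context, each score is $0$ or $1$ and each normalizing constant is at least $1/4$. Rejection sampling needs at most four attempts on average for each $\Norm$ of a mild term. A $\Flip$ can be executed exactly by comparing random bits with the digits of its argument. A mild program of depth $d$ can therefore be sampled exactly in expected time $4^d\poly(|P|)$.

\begin{theorem}[Nesting and the counting hierarchy]\label{thm:exact}
For every fixed $d\ge0$, the problem $\Exact_d$ lies in $\CH$ and is hard for $\CP{d+1}$, even when restricted to mild programs. Thus a language lies in $\CH$ if and only if it reduces to $\Exact_d$ for some $d$.
\end{theorem}

Membership is proved in Appendix~\ref{app:ch}. We prove hardness here, beginning with some operations on coins.

\subsection{Computing with biases}

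Read the results $1$ and $0$ of a one-bit, purely probabilistic term as the signs $+1$ and $-1$. The \emph{bias} of the term is the mean of this sign, and is a function of the context. The following operations preserve mildness and do not increase depth.
\begin{itemize}
\item \emph{Negation:} reverse the sign.
\item \emph{Product:} evaluate two terms independently and multiply their signs.
\item \emph{Average:} draw a uniform bit string and evaluate a term that depends on it.
\item \emph{Scaling} by a float $a\in[0,1]$: use $c\leftarrow\Flip(a);\ \If c\Then t\Else\Flip(1/2)$.
\end{itemize}
Scaling $\Ret(1)$ gives any constant float bias in $[0,1]$. One level of $\Norm$ provides division.

\begin{lemma}[Reciprocal]\label{lem:recip}
Let $t$ be mild with bias $z$, and let $\varepsilon\in[0,1/2]$ be a float computed from the context. There is a mild term $\mathrm{Rec}(t,\varepsilon)$, containing one copy of $t$ under one new $\Norm$, with bias
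\[
\frac1{2(1-\varepsilon z)}.
\]
\end{lemma}

\begin{proof}
Scale and negate $t$ to obtain $t'$ with bias $-2\varepsilon z$. Define
\begin{align*}
\mathrm{Rec}(t,\varepsilon):=\Normo\bigl(c\leftarrow\Flip(\tfrac12);\ \If c&\Then\bigl(b\leftarrow\Flip(\tfrac12);\ \Score(b);\ \Ret(1)\bigr)\\
&\Else\bigl(b\leftarrow t';\ \Score(b);\ \Flip(\tfrac12)\bigr)\bigr).
\end{align*}
The first branch contributes mass $1/4$ and has bias $1$. The second contributes mass $(1-2\varepsilon z)/4$ and has bias $0$. The normalizing constant is $(1-\varepsilon z)/2\ge1/4$.
\end{proof}

The geometric series for $1/(1-\varepsilon z)$ contains every power of $z$. We want to isolate $z^M$ for an exponentially large $M$, using coefficients that a small circuit can compute. Finite differences would require binomial coefficients of exponential length. The next lemma uses only signed powers of a single number.

\begin{lemma}\label{lem:theta}
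Let $M\ge1$ be an integer, $0<r\le1/2$, and $|z|\le1$. Then
\[
\sum_{j=0}^{2M-1}\frac{(-1)^j\,r^{(j-M)^2+j}}{1-r^{2j+1}z}=r^{M^2+M}\,(z^M+\xi),\qquad|\xi|\le5r.
\]
\end{lemma}

\begin{proof}
We have $(j-M)^2+j=M^2+j(j+1-2M)$. Expanding each fraction shows that the left side equals
\[
r^{M^2}\sum_{i\ge0}z^ir^i\,\Theta_{M-i},\qquad\text{where}\quad
\Theta_a=\sum_{j=0}^{2M-1}(-1)^jr^{j(j+1-2a)}.
\]

\emph{Case 1:} $1\le a\le M$. The map $j\mapsto2a-1-j$ preserves the exponent and reverses the sign, so the terms with $0\le j\le2a-1$ cancel. The remaining terms, if any, alternate in sign and decrease in magnitude, starting from $r^{2a}$. Hence $|\Theta_a|\le r^{2a}$.

\emph{Case 2:} $a\le0$. All the terms alternate and decrease. The first is $1$ and the second has magnitude at most $r^2$. Hence $1-r^2\le\Theta_a\le1$.

In both cases $|r^i\Theta_{M-i}|\le r^{M+|i-M|}$, and the coefficient of $z^M$ is $r^M\Theta_0$. Therefore $|\xi|\le r^2+2r/(1-r)\le5r$.
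\end{proof}

\begin{lemma}[Power]\label{lem:power}
Let $t$ be mild with bias $z$, let $M$ be a power of two, and let $r=2^{-L}$ for an integer $L\ge1$. In time $\poly(|t|,\log M,\log L)$ one can construct a mild term, of depth one more than that of $t$, with bias
\[
\frac{r^{M^2+M}}{4M}\,(z^M+\xi),\qquad|\xi|\le5r.
\]
\end{lemma}

\begin{proof}
Draw $j$ uniformly from $\{0,\dots,2M-1\}$. Evaluate $\mathrm{Rec}(t,r^{2j+1})$, scale it by $r^{(j-M)^2+j}$, and negate it if $j$ is odd. Both floats are powers of two whose exponents have $O(1+\log M+\log L)$ bits and are computed from $j$ by a circuit of polynomial size. Lemmas~\ref{lem:recip} and~\ref{lem:theta} give the bias.
\end{proof}

\subsection{Simulating majority quantifiers}

A power of $z$ is homogeneous, so Lemma~\ref{lem:power} remains useful however small the scale of $z$ is. This lets us apply it at every level of nesting.

\begin{proposition}\label{prop:simulate}
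Fix $d$. Let $\chi(x)$ be given by $d$ majority quantifiers applied to a circuit, and let $m$ be given in unary. In polynomial time one can construct a mild term of depth at most $d$, and an integer $E\ge0$ in binary, such that the bias $\beta(x)$ of the term satisfies
\[
|2^E\beta(x)-\chi(x)|\le2^{-m}\qquad\text{for all }x.
\]
\end{proposition}

\begin{proof}
For $d=0$, take $\If\chi(x)\Then\Ret(1)\Else\Flip(1/2)$ and $E=0$.

For the inductive step, write $\chi(x)=[b(x)>N/2]$, where $N=2^n\ge2$ and $b(x)=\sum_y\chi'(x,y)$. Put
\[
\delta=2^{-m-n},\qquad M=\text{the least power of two with }M\ge4N^2(m+n),\qquad\tau=\delta/M.
\]
Then $\log_2(1/\tau)$ is polynomially bounded and $\tau\le1/(2N)$. Apply the inductive hypothesis to $\chi'$ with accuracy $\tau$, obtaining a term $t'$ and an exponent $E'$.

\emph{Step 1: subtract a candidate count.} Let $k$ be a variable ranging over $\{N/2+1,\dots,N\}$. Average $t'$ over $y$, and then average the result with the constant $-2^{-E'}k/N$. The bias is $2^{-E'-1}a$, where
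\[
\Bigl|a-\frac{b(x)-k}{N}\Bigr|\le\tau .
\]
Multiply two copies of this term, negate the product, and average it with the constant $2^{-2E'-2}$. The bias is now
\[
z=2^{-F}(1-a^2),\qquad F=2E'+3.
\]

\emph{Step 2: test for equality.} If $b(x)=k$, then $|a|\le\tau$, so $1\ge(1-a^2)^M\ge1-M\tau^2\ge1-\delta$. If $b(x)\ne k$, then $1/(2N)\le|a|\le5/4$. In that case $|1-a^2|\le1-1/(4N^2)$, so $|1-a^2|^M\le e^{-m-n}\le\delta$. In both cases
\[
\bigl|(1-a^2)^M-[b(x)=k]\bigr|\le\delta .
\]
Apply Lemma~\ref{lem:power} with $r=2^{-FM}\delta/8$. Since $5r\le2^{-FM}\delta$, the resulting term has bias
\[
c\,\bigl([b(x)=k]+\xi_k\bigr),\qquad|\xi_k|\le2\delta,\qquad c=\frac{2^{-FM}r^{M^2+M}}{4M}.
\]

\emph{Step 3: sum over the candidates.} Average over the $N/2$ values of $k$. The bias becomes $(2c/N)(\chi(x)+\xi)$ with $|\xi|\le N\delta=2^{-m}$. The number $2c/N$ is a power of two, which we write as $2^{-E}$.

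Only Step 2 increases the depth. The integers $\log_2(1/r)$ and $E$ are polynomial in $E'$ and $M$, so they have polynomially many bits. The new term consists of two copies of $t'$ and polynomially much other text. Since $d$ is fixed, the whole construction takes polynomial time.
\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{thm:exact}]
By Fact~\ref{fact:toran}, membership of $x$ in a given language of $\CP{d+1}$ is equivalent to $b(x)>N/2$. Here $b(x)=\sum_y\chi(x,y)$ is a sum of $N=2^n\ge2$ terms, and $\chi$ has $d$ majority quantifiers. Apply Proposition~\ref{prop:simulate} to $\chi$ with accuracy $1/(4N)$. Fix $x$, average over $y$, and average the result with the constant $-2^{-E}(N+1)/(2N)$. This gives a mild program of depth at most $d$ with bias
\[
\frac{2^{-E-1}}{N}\Bigl(b(x)-\frac N2-\frac12+\xi\Bigr),\qquad|\xi|\le\frac14 .
\]
The bias is positive exactly when $b(x)>N/2$.
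\end{proof}

\begin{remark}
Already $\Exact_1$ is $\PP^{\PP}$-hard. If it could be solved in polynomial time with a $\SharpP$ oracle, then $\PP^{\PP}=\Ptime^{\PP}$, and by induction $\CH=\Ptime^{\PP}$. The error in Corollary~\ref{cor:approx} therefore cannot be removed unless the counting hierarchy collapses.
\end{remark}

\subsection{Programs with fair coins only}

The proof above uses probabilities $2^{-e}$ with $e$ exponentially large. We do not know whether comparison with $1/2$ remains as hard without them. Computing the answer as a reduced fraction does still climb the hierarchy.

\begin{proposition}\label{prop:fair}
Fix $d\ge1$. Given a mild one-bit program $P$ of depth at most $d$ in which every flip is fair, it is $\CP{d}$-hard to decide whether $4$ divides the denominator of $\den P(1)$ in lowest terms.
\end{proposition}

The proof, in Appendix~\ref{app:fair}, applies Lemma~\ref{lem:recip} with the $2$-adic absolute value in place of the usual one.

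\section{Approximate eliminability of stationary terms}
\label{sec:elim}

We now let the depth grow. Throughout this section, $\rho\le1/2$ is a power of two. Call a $\Norm$ term \emph{$\rho$-weak} if each run of its body executes exactly one $\Score$ outside inner $\Norm$ terms, and that score lies in $[1-\rho,1]$.

Such a term is very favorable to the compiler of \citet{SR19}, which builds an independence Metropolis--Hastings chain with the prior $q$ as proposal. Let $w$ be the score, $Z$ the normalizing constant and $\pi$ the posterior on traces, with inner terms given their exact semantics. The kernel satisfies
\[
K(x,dy)\ge\min\{1,w(y)/w(x)\}\,q(dy)\ge w(y)\,q(dy)=Z\pi(dy)\ge(1-\rho)\pi(dy).
\]
It is therefore uniformly ergodic with constants $1,\rho$ in every context.

Unrolling a chain for $N$ steps takes $N$ copies of its kernel. The main result of this section shows that weak $\Norm$ terms can do the same with one copy.

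\begin{theorem}[Iteration by conditioning]\label{thm:iterate}
Given $n,N,m$ and $\rho$, one can construct in time $\poly(n,\log N,m,1/\rho)$ a $\Stat$-free term $I[\,\cdot\,]$, with one hole and a free variable $x_0$, such that every $\Norm$ in $I$ is $\rho$-weak and the following holds. Let $t$ be any purely probabilistic term that denotes, as a function of a variable $x$, a Markov kernel $K$ on $\{0,1\}^n$. Then
\[
\tv{\den{I[t]}_{x_0}-K^N(x_0,\cdot)}\le2^{-m}\qquad\text{for all }x_0\in\{0,1\}^n.
\]
\end{theorem}

The term $I$ does not depend on $t$. In particular, $t$ may have further free variables and may use real numbers or $\Stat$ internally. The theorem concerns the size of a program, and gives no faster way to run it.

\subsection{Amplification with one call}

Repeating a term and taking a majority vote would make the size exponential in the depth. We first show how to amplify without copying.

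\begin{lemma}\label{lem:amplify}
Let $g,h\ge1$. By wrapping one copy of a one-bit term in $O((g+h)/\rho^2)$ $\rho$-weak $\Norm$ terms, one can turn any bias $z$ with $|z|\ge2^{-g}$ into a bias of the same sign and magnitude at least $1-2^{-h}$.
\end{lemma}

\begin{proof}
Put $\lambda=1-\rho/2$, so that $\lambda^2\ge1-\rho$. Define
\begin{align*}
T(c)&:=\Normo\bigl(b\leftarrow t;\ \Score(\If b=c\Then\lambda\Else1);\ \Ret(b)\bigr),\\
A[t]&:=\Normo\bigl(c\leftarrow\Flip(\tfrac12);\ b\leftarrow T(c);\ \Score(\If b=c\Then1\Else\lambda^2);\ \Ret(b)\bigr).
\end{align*}
The biases $\pm1$ are preserved. Otherwise, let $o=(1+z)/(1-z)$ be the odds that $t$ returns $1$. The odds for $A[t]$ are
\[
\frac{\dfrac{\lambda o}{\lambda o+1}+\dfrac{\lambda^2o}{o+\lambda}}{\dfrac{\lambda^2}{\lambda o+1}+\dfrac{\lambda}{o+\lambda}}
=o\,\frac{(1+\lambda^2)o+2\lambda}{2\lambda o+1+\lambda^2}.
\]
Equivalently, the bias of $A[t]$ is
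\[
z'=\frac{(1+\eta)z}{1+\eta z^2},\qquad\eta=\Bigl(\frac{1-\lambda}{1+\lambda}\Bigr)^2\ge\frac{\rho^2}{16}.
\]
This map is odd, and for $0<z<1$,
\[
\frac{z'}{1-z'}=\frac{(1+\eta)z}{(1-z)(1-\eta z)}\ge(1+\eta)\frac z{1-z}.
\]
So $O((g+h)/\eta)$ applications of $A$ raise $z/(1-z)$ from at least $2^{-g}$ to at least $2^h$.
\end{proof}

\begin{lemma}\label{lem:pspace}
Fix an oracle machine that computes a function $f^O$ in polynomial space, counting its query tape. Given the input length, the output length $n$, and $m$, one can construct a term with one hole, in time polynomial in these numbers and $1/\rho$, with the following properties. The term is $\Stat$-free and every $\Norm$ in it is $\rho$-weak. If the hole is filled with a term that answers each query to $O$ correctly with probability at least $15/16$, then on every input $u$ the result is $f^O(u)$ with probability at least $1-2^{-m}$.
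\end{lemma}

\begin{proof}
Use Fact~\ref{fact:qbf} to express $f^O(u)=y$ by a formula with single-bit quantifiers. We evaluate this formula from the inside out, keeping the error probability at most $1/16$ for every assignment to the free variables. The matrix has one oracle gate, which becomes the hole.

For an existential quantifier, draw the quantified bit uniformly, evaluate the inner term, and take the disjunction with $\Flip(1/4)$. The probability of $1$ is at most $\frac14+\frac34\cdot\frac1{16}=\frac{19}{64}$ if the formula is false. It is at least $\frac14+\frac34\cdot\frac{15}{32}=\frac{77}{128}$ if the formula is true. The bias thus has the correct sign and magnitude at least $1/8$, and Lemma~\ref{lem:amplify} restores the error bound. Universal quantifiers are handled by negation. A final amplification gives a test for $f^O(u)=y$ with error at most $\delta=2^{-m-n-2}$.

Now draw $y$ uniformly, run the test to obtain a bit $b$, and return $(y,b)$. Wrap this term $J$ times in
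\[
\Normo\bigl((y,b)\leftarrow[\,\cdot\,];\ \Score(\If b\Then1\Else1-\rho);\ \Ret(y,b)\bigr),
\]
where $J=O((m+n)/\rho)$ satisfies $(1-\rho)^J\le\delta$. The combined effect is to multiply the mass of $b=0$ by $(1-\rho)^J$ and then normalize. Before normalization, the correct $y$ has mass at least $2^{-n-1}$, and all other values together have mass at most $2\delta$. Returning $y$ therefore errs with probability at most $2^{n+2}\delta=2^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iterate}]
We use $t$ to build an oracle for a rounded version of $K$. Order $\{0,1\}^n$ lexicographically and put $F(x,y)=\sum_{y'\le y}K(x,y')$. Let
\[
g=2n+m+2,\qquad\ell=n+m+2+\lceil\log_2N\rceil .
\]
Outside all $\Norm$ terms, draw $\sigma$ uniformly from $\{0,\dots,2^g-1\}$. Set $\theta_i=(i+\sigma2^{-g})2^{-\ell}$ for $0\le i<2^\ell$, and define
\[
O(x,y,i)=[\theta_i<F(x,y)].
\]

Call $\sigma$ \emph{good} if $|F(x,y)-\theta_i|\ge2^{-g-\ell-1}$ for all $x,y,i$. As $(i,\sigma)$ varies, the numbers $\theta_i$ are distinct points of a grid of spacing $2^{-g-\ell}$. Each pair $(x,y)$ therefore excludes at most one $\sigma$, and $\sigma$ is good with probability at least $1-2^{-m-2}$.

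Evaluating $t$ at $x$ and testing whether the result is at most $y$ has bias $2F(x,y)-1$. Its average with the negation of $\Flip(\theta_i)$ has bias $F(x,y)-\theta_i$. For good $\sigma$, Lemma~\ref{lem:amplify} turns this into a term with one copy of $t$ that computes $O$ with error at most $1/16$.

The function $\tilde F(x,y)=2^{-\ell}\sum_iO(x,y,i)$ is nondecreasing in $y$, equals $1$ at the last $y$, and is within $2^{-\ell}$ of $F$. It is the distribution function of a kernel $\tilde K$ whose rows are within $2^{n-\ell}$ of those of $K$. Coupling the two chains step by step gives
\[
\tv{\tilde K^N(x_0,\cdot)-K^N(x_0,\cdot)}\le N2^{n-\ell}\le2^{-m-2}.
\]

Put $h=n+m+2$. For $0\le u<2^h$, let $f^O(x_0,u)$ be the least $y$ at which the distribution function of $\tilde K^N(x_0,\cdot)$ exceeds $u2^{-h}$. Repeated squaring and Fact~\ref{fact:space} compute $f^O$ in space polynomial in $n$, $\log N$ and $m$; we supply these parameters to the machine as a fixed part of its input. For uniform $u$, the distribution of $f^O(x_0,u)$ is within $2^{-m-2}$ of $\tilde K^N(x_0,\cdot)$.

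Draw $u$ outside all $\Norm$ terms, and evaluate $f^O$ by Lemma~\ref{lem:pspace} with error $2^{-m-2}$. The four errors sum to at most $2^{-m}$.
\end{proof}

\subsection{Eliminating $\Stat$ without a bound on mixing}

Theorem~\ref{thm:iterate} replaces a $\Stat$ term locally, given a bound on its mixing time. A compiler that sees the whole finite-state program needs no such bound.

\begin{corollary}\label{cor:elim}
Let $P$ be a finite-state program whose $\Stat$ terms are ergodic and may be arbitrarily nested. In time $\poly(|P|,m,1/\rho)$ one can construct a $\Stat$-free program within $2^{-m}$ of $P$ in which every $\Norm$ is $\rho$-weak.

The problems $\Approx_\infty$, $\Precise_\infty$ and $\Exact_\infty$ are $\PSPACE$-complete. They remain in $\PSPACE$ when ergodic $\Stat$ terms are allowed. For each fixed $\rho$, they remain hard when every $\Norm$ is $\rho$-weak.
\end{corollary}

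\begin{proof}
Appendix~\ref{app:pspace} shows that an exact table of fractions for $\den P$ can be computed in polynomial space. This gives membership. It also shows that the inverse distribution function of $\den P$ is computable in polynomial space from $P$ and its argument. Evaluate that function at a uniform dyadic point with $|P|+m+1$ bits, using Lemma~\ref{lem:pspace} with a trivial oracle and error $2^{-m-1}$. This proves the first claim. For hardness, apply Lemma~\ref{lem:pspace} to the indicator function of a $\PSPACE$-complete language.
\end{proof}

Thus uniform ergodicity of every chain, even with constants $1,\rho$, does not permit sampling in time polynomial in the size of a nested program, unless $\PSPACE=\BPP$. We close by showing that the growth in depth cannot be avoided.

\begin{proposition}\label{prop:limits}
Fix $d$.
\begin{enumerate}
\item If a polynomial-time compiler maps $\Stat$-free programs of depth $d+1$ to $\Stat$-free programs of depth at most $d$, with error at most $1/10$, then $\PH$ collapses.
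\item Consider programs with no $\Norm$ and a single $\Stat$ term that is uniformly ergodic with constants $1,\frac12$. If a polynomial-time compiler maps them exactly to $\Stat$-free programs of depth at most $d$, then $\PSPACE=\CH$.
\item No family of $\Stat$-free terms of depth at most $d$ and size $\poly(n)$, with any number of holes, approximates $K^{2^n}$ to error $1/4$ for all kernels $K$ on $\{0,1\}^{n+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For part 1, Theorem~\ref{thm:approx} would give $\Sigma_{d+1}\subseteq\BPP^{\Sigma_d}\subseteq\Ptime^{\Sigma_d}/\poly$. The theorem of \citet{KL80}, relative to $\Sigma_d$, then collapses $\PH$.

For part 2, take a halting polynomial-space machine whose halting configurations are fixed points. Let the chain reset to the initial configuration with probability $1/2$, and otherwise take one machine step. Its stationary distribution is supported on the run of the machine and gives the final configuration positive mass. Return $1$ on an accepting configuration, $0$ on a rejecting one, and a fair bit otherwise. The probability of $1$ exceeds $1/2$ exactly when the machine accepts. Now use $\Exact_d\in\CH$.

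For part 3, take $\varphi\colon\{0,1\}^n\to\{0,1\}$ and the deterministic kernel $(i,c)\mapsto(i+1\bmod2^n,\ c\oplus\varphi(i))$. Starting from $(0,0)$, it computes in $2^n$ steps the parity of the table of $\varphi$. The proof of part 1 of Theorem~\ref{thm:approx} holds unchanged when circuits have $\varphi$ gates. A bounded-error polynomial-time machine with a $\Sigma_d^\varphi$ oracle, given the term as advice, would therefore compute this parity for every $\varphi$. The inclusion $\BPP\subseteq\Sigma_2$ relativizes, so the translation of \citet{FSS84} would give circuits of constant depth and size $2^{\poly(n)}$ for the parity of $2^n$ bits. Such circuits require size $2^{2^{\Omega(n)}}$ \citep{Has86}.
\end{proof}

\section{Summary and Discussion}

In finite-state programs, the cost of a level of nesting depends on the precision required. Up to exponentially small error, each level is worth one alternation of quantifiers, and a model counter can absorb any fixed number of levels. For exact inference with floating-point probabilities, each level is worth at least one majority quantifier, even when the program is easy to sample. At unbounded depth, very weak conditioning expresses exponentially long iteration. A guarantee on the mixing of each chain must then be accompanied by control of the depth before it says anything about tractability.

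Three questions remain open. We place $\Exact_d$ between $\CP{d+1}$ and $\CH$, but do not identify its level. We do not know whether Theorem~\ref{thm:exact} holds with fair coins alone, where we have only Proposition~\ref{prop:fair}. Finally, our hardness proof controls the sign of a bias but not whether it vanishes, so it does not settle the complexity of program equivalence at fixed depth. None of our results addresses the question of Sharma and Roy for chains on infinite state spaces.

\appendix

\section{Proof of membership in Theorem~\ref{thm:exact}}
\label{app:ch}

Call a family of rationals $\CH$-definable if it has $\CH$-definable numerators and positive denominators, not necessarily in lowest terms. By Fact~\ref{fact:hab} and the identity
\[
\sum_i\frac{a_i}{b_i}=\frac{\sum_ia_i\prod_{j\ne i}b_j}{\prod_jb_j},
\]
such families are closed under exponentially long sums and products. They are also closed under negation, division by a positive member, and definition by cases on signs. The floats form such a family, because the bits of their numerators and denominators are computable in polynomial time.

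We show by induction on $d$ that $\den v_\gamma(y)$ is $\CH$-definable as $v$ ranges over the $\Stat$-free terms of depth at most $d$. A \emph{path} assigns a result to each $\Flip$ and each $\Norm$ of $v$ that is not inside another $\Norm$. It is described by polynomially many bits. From $v$, $\gamma$ and a path, we can compute in polynomial time which subterms are reached, their contexts, and the final output. To count each execution once, we keep only the paths that assign the zero string to every subterm not reached.

Then $\den v_\gamma(y)$ is the sum, over the paths with output $y$, of a product of at most $|v|$ factors. Each factor is a float, one minus a float, or the probability of a result of a subterm $\Norm(v')$ with $v'$ of depth at most $d-1$. In the last case the factor is $0$ or $1$, or a quotient $\den{v'}_{\gamma'}(y')/\sum_{y''}\den{v'}_{\gamma'}(y'')$, according to the tag and the sign of the denominator. The inductive hypothesis and the closure properties prove the claim. The sign of $\den P(1)-1/2$ is therefore decidable in $\CH$. \qed

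\section{Proof of Proposition~\ref{prop:fair}}
\label{app:fair}

Let $\nu$ be the $2$-adic valuation on $\mathbb Q$, with $\nu(0)=\infty$. Let $\chi$ be given by $d$ majority quantifiers. Let $E$ be the number of bits bound by the outermost quantifier, with $E=0$ if $d=0$. We claim that, for any $m\ge1$ in unary, we can construct in polynomial time a mild term of depth at most $d$, using only fair flips, whose bias is $2^{-E}s(x)$ with
\[
\nu\bigl(s(x)-\chi(x)\bigr)\ge m .
\]

The case $d=0$ is as in Proposition~\ref{prop:simulate}. For the inductive step, use the notation $N=2^n$, $b(x)$ and $\chi'$ of that proof. Let $E'$ be the exponent belonging to $\chi'$, which does not depend on the accuracy. Put $F=E'+n+1$ and $\mu=F+m+n$. Apply the inductive hypothesis with $\mu+m$ in place of $m$ to obtain $s'$, and let $B=\sum_ys'(x,y)$. Then $\nu(B-b(x))\ge\mu+m$.

For $k\in\{N/2+1,\dots,N\}$, averaging and negation give a term with bias $z=-2^{-F}(B-k)$. Apply Lemma~\ref{lem:recip} with $\varepsilon=2^{F-\mu}$. The resulting bias is $s_k/2$, where
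\[
s_k=\frac{2^\mu}{2^\mu+B-k}.
\]
If $b(x)=k$, then $\nu(2^{-\mu}(B-k))\ge m$, so $\nu(s_k-1)\ge m$. Otherwise $\nu(B-k)=\nu(b(x)-k)\le n<\mu$, so $\nu(s_k)\ge\mu-n\ge m$. Averaging over $k$ gives bias $2^{-n}\sum_ks_k$, as claimed. Every float used has polynomially many binary places, so each flip can be implemented by polynomially many fair ones.

Finally, take $m=E+1$, noting that $E\ge1$ when $d\ge1$. The probability of $1$ is $p=(1+2^{-E}s(x))/2$. If $\chi(x)=0$, then $\nu(p)=-1$. If $\chi(x)=1$, then $\nu(p)=-E-1\le-2$. Fact~\ref{fact:toran} completes the proof. \qed

\section{Exact evaluation in polynomial space}
\label{app:pspace}

Let $P$ have size $s$. Represent each subterm by a table of integers, indexed by context and output, together with one common positive denominator. A table has $2^{O(s)}$ entries. The entries for $\Flip$, $\Score$ and $\Ret$ have $2^{O(s)}$ bits, and each bit is computable in polynomial space.

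The tables for $\mathbf{let}$ and for conditionals are obtained by sums and products. For $\Norm$, divide each nonzero row by its sum, send each zero row to the error value, and take the product of the nonzero row sums as the new denominator.

For $\Stat$, let $K$ be the transition matrix in a given context and $\pi$ its unique invariant distribution. The matrix $\mathrm{Id}-K$ has corank one, so its adjugate is a nonzero multiple of the matrix whose rows all equal $\pi$. Thus $\pi(x)$ is proportional to the determinant of $\mathrm{Id}-K$ with row and column $x$ deleted. We compute these determinants and normalize them as for $\Norm$.

Each constructor multiplies the largest bit length by at most $2^{O(s)}$, so every table has total length $2^{O(s^2)}$. Each table is obtained from those of the immediate subterms by a constant number of stages of the kind in Fact~\ref{fact:space}. There are $O(s)$ stages in all, and any bit of the final table can be computed in space $\poly(s)$. \qed

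\end{document}
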